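\documentclass[11pt]{article}
\usepackage{amsthm,amsmath,amssymb}
\usepackage[margin=0.8in]{geometry}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}

\newcommand{\R}{\mathbb{R}}
\newcommand{\V}{\mathbb{V}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\LL}{\mathcal{L}}
\newcommand{\KK}{\mathcal{K}}
\newcommand{\NN}{\mathcal{N}}
\newcommand{\II}{\mathcal{I}}
\newcommand{\DD}{\mathcal{D}}
\newcommand{\aaa}{\boldsymbol{a}}
\newcommand{\om}{\omega}
\newcommand{\dom}{\,\mathrm{d}\omega}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\spn}{span}
\DeclareMathOperator{\re}{Re}
\DeclareMathOperator{\im}{Im}

\begin{document}

\title{Lower bounds and spurious limits for finite element operator learning methods on non-convex polygons}
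\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We show that a reentrant corner can make a perfectly trained finite element operator network (FEONet) converge to a wrong solution. The example is a one-parameter family of constant diffusion matrices on an L-shaped domain, discretized by linear elements on uniform meshes. For two-layer ReLU networks of width $n=h^{-\gamma+o(1)}\to\infty$, we determine the limit of the loss minimizers. It is the true solution where the corner exponent exceeds $1-2\gamma$, and an $H^2$ least-squares solution where the exponent is smaller. Left preconditioning by the exact stiffness matrix of the mean coefficient does not move this threshold. The population loss then tends to zero, but for generic forcing the limit below the threshold has infinite energy. For both population losses we obtain the error bound $h^{6/5}+\kappa^{1/5}n^{-2}$, where $\kappa$ is the condition number of the stiffness matrix, and we prove that the exponent $1/5$ cannot be lowered. For the unpreconditioned loss we also treat finitely many samples, deep networks and general non-convex polygons.
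\end{abstract}

\section{Introduction}\label{sec:intro}

Operator learning replaces the repeated solution of a parametric partial differential equation by the evaluation of one trained network. The finite element operator network (FEONet) of Lee, Ko and Hong \cite{LKH} does this without precomputed solutions. Its output is a vector $\alpha$ of nodal values, and its loss is the mean Euclidean norm of the Galerkin residual $A\alpha-F$. It can therefore be used on any domain that can be meshed.

Hong, Ko and Lee \cite{HKL} analyzed this method under the assumption that the loss is minimized exactly. For self-adjoint problems in dimension $d$ with sufficiently regular data, elements of degree $\ell$, width $n$ and $M$ samples, their final estimate bounds the error by
\begin{equation}\label{HKL_est}
h^{\ell+1}+\kappa(A)^{1+d}n^{-1/2}+\kappa(A)^{1+3d/2}M^{-1/2}.
\end{equation}
To reduce the effect of the condition number $\kappa(A)$, they proposed the preconditioned residual $P^{-1}(A\alpha-F)$. They take the forcing term as the input and indicate that coefficients can be used in the same way. Since \eqref{HKL_est} is an upper bound, it does not tell us whether exact minimizers really deteriorate under mesh refinement, what they converge to if they do, or whether a good preconditioner prevents this.

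The condition number has since been used to explain the behavior of the FEONet on fine meshes \cite{KKS}, and preconditioned training has been developed further in \cite{BDDO,WMZ}. Losses equivalent to the error were studied in \cite{BDO}, and it is pointed out in \cite{BDDO} that an $L^2$ residual need not have this property. Residual minimization is known to select wrong solutions for discontinuous coefficients \cite{LZ} and for conservation laws \cite{ETO}. Reentrant corners are a recognized obstacle for physics-informed networks \cite{HJZ}, and they cause classical wrong limits for Maxwell's equations and hinged plates \cite{CD,NS}. All these failures already occur for a single equation, whereas for a single equation the FEONet returns the Galerkin solution exactly. On the algebraic side, the closest work is \cite{MP,GMP}. It shows that a spectrally equivalent preconditioner need not give a bounded Euclidean condition number. We have not found in this literature a description of what corners do to the minimizers of a parametric residual loss.

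The purpose of this paper is to give such a description for the problem
\begin{equation}\label{pde}
-\operatorname{div}(\aaa(\om)\nabla u)=f\ \text{ in }D,\qquad u=0\ \text{ on }\partial D,\qquad
\aaa(\om)=\begin{pmatrix}1&-\om\\-\om&1\end{pmatrix},\quad |\om|\le\tfrac12,
\end{equation}
on an L-shaped domain, with linear elements on uniform meshes. The solution is analytic in $\om$, and two-layer ReLU networks approximate the Galerkin solution with error $O(n^{-2})$ uniformly in $h$. However, the exponent $\lambda(\om)\in[3/5,3/4]$ of the corner singularity moves with $\om$, and the loss forces the network to follow this motion very accurately.

The new results are as follows. In Section \ref{sec:orig} we let $n=h^{-\gamma+o(1)}\to\infty$. We prove that two-layer minimizers converge to the true solution where $\lambda(\om)>1-2\gamma$, and to the least-squares solution in $H^2\cap H^1_0$ where $\lambda(\om)<1-2\gamma$. The two differ already for $f=1$. Empirical minimizers have the same limit, in probability, when $M/n\to\infty$. For deep ReLU networks with wide inner layers, the critical width of the last hidden layer has order $\log\kappa(A)$.

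Section \ref{sec:prec} concerns two-layer minimizers of the population loss with the preconditioner $P=A(0)$. All eigenvalues of $P^{-1}A(\om)$ lie in $[1/2,3/2]$, and the minimal loss is $O(n^{-2})$ uniformly in $h$. Nevertheless, the threshold is the same. Below it the minimizers converge to a second spurious solution, which has infinite energy for all $f$ outside a closed hyperplane of $L^2(D)$. In Section \ref{sec:err} we deduce that, for both losses, the best possible power of $\kappa(A)$ in front of $n^{-2}$ is $1/5$. We also prove a lower bound for the unpreconditioned loss on general non-convex polygons. These results concern coefficient inputs and do not contradict \eqref{HKL_est}. They show how far its counterpart for such inputs can be improved.

The next section fixes the setting, collects the estimates for corner singularities, and defines the two spurious solutions.

\section{Framework for operator networks with a coefficient input}\label{sec:frame}

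Let $D=(-1,1)^2\setminus([0,1)\times(-1,0])$, let $\Omega=[-1/2,1/2]$ carry Lebesgue measure, and fix $f\in L^2(D)$. We write $(\cdot,\cdot)$ and $\|\cdot\|$ for the inner product and norm of $L^2(D)$, and we set $|v|_1=\|\nabla v\|$ and $W=H^2(D)\cap H^1_0(D)$. A prime denotes a derivative in $\om$. Constants in $\lesssim$ may depend on $f$, but not on $h$, $n$, $M$ or $\om$. The operator in \eqref{pde} and its bilinear form are
\[
L_\om=-\Delta+\om\dot L,\quad \dot L=2\partial_1\partial_2,\qquad
B_\om=B_0+\om\dot B,\quad \dot B[v,w]=-(\partial_1v,\partial_2w)-(\partial_2v,\partial_1w).
\]
Note that $|\dot B[v,w]|\le|v|_1|w|_1$. The true solution is $u(\om)=L_\om^{-1}f\in H^1_0(D)$.

\subsection{Networks and loss functions}

Divide $D$ into squares of side $h\le1/2$, where $1/h\in\mathbb N$, and cut them by parallel diagonals. Let $\V_h\subset H^1_0(D)$ be the space of linear elements, with nodal basis $\{\phi_k\}$, nodal interpolation $\II_h$, $L^2$ projection $\Pi_h$, and Ritz projection $R_\om$ for $B_\om$. The Galerkin solution is $u_h(\om)=R_\om u(\om)$. The stiffness matrix $A(\om)$ and the load vector $F$ have entries $B_\om[\phi_j,\phi_k]$ and $(f,\phi_k)$, and $\kappa:=\max_\om\kappa(A(\om))\simeq h^{-2}$. Standard interpolation, inverse and duality estimates \cite{BS} are used freely.

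We identify a vector $\alpha$ with the function $v=\sum\alpha_k\phi_k$. With $\sigma(t)=\max\{t,0\}$, the two-layer networks of width $n$ form the class
\[
\NN_n=\Big\{\om\mapsto v_0+\sum_{j=1}^nv_j\,\sigma(a_j\om+b_j):\ v_j\in\V_h,\ a_j,b_j\in\R\Big\}.
\]
The original and the preconditioned loss of \cite{HKL} are
\[
\LL(v)=h^{-1}\int_\Omega|A(\om)\alpha(\om)-F|\dom,\qquad
\KK(v)=h\int_\Omega|P^{-1}(A(\om)\alpha(\om)-F)|\dom,
\]
where we take $P=A(0)$. The factors $h^{\pm1}$ only normalize the losses. The empirical loss $\LL^M$ is obtained from $\LL$ by replacing the integral with the mean over $M$ independent uniform samples.

Define operators on $\V_h$ by $(L_{\om,h}v,\phi)=B_\om[v,\phi]$ and $(\dot L_hv,\phi)=\dot B[v,\phi]$ for $\phi\in\V_h$, and put
\[
J_h=L_{0,h}^{-1}\dot L_h,\qquad T_\om=L_{0,h}^{-1}L_{\om,h}=\mathrm{Id}+\om J_h,\qquad G_\om=L_{\om,h}^{-1}\dot L_h.
\]
Then $|J_hv|_1\le|v|_1$, $|G_\om v|_1\le2|v|_1$, and
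\begin{equation}\label{alg}
T_\om^{-1}=\mathrm{Id}-\om G_\om,\qquad J_hT_\om^{-1}=T_\om^{-1}J_h=G_\om,\qquad u_h(\om)=\sum_{k\ge0}(-\om J_h)^ku_h(0).
\end{equation}
For $v\in\V_h$ and $g\in L^2(D)$, let $\|v\|_h=h|\alpha|$ and $\|g\|_*=\max_{v\in\V_h\setminus\{0\}}(g,v)/\|v\|_h$. In this notation,
\[
\LL(v)=\int_\Omega\|L_{\om,h}v(\om)-f\|_*\dom,\qquad \KK(v)=\int_\Omega\|T_\om v(\om)-u_h(0)\|_h\dom .
\]
We write $\LL_I$ and $\KK_I$ for the integrals over $I\subset\Omega$. Since $\|\cdot\|_h$ is the lumped mass norm,
\begin{equation}\label{norms}
\|v\|\le\|v\|_h\le2\|v\|,\qquad \|v\|\le2\|v\|_*,\qquad\|g\|_*\le\|g\|,\qquad |v-u_h(\om)|_1\lesssim\|L_{\om,h}v-f\|_* .
\end{equation}
Moreover, $\|v_h\|_h\to\|v\|$ whenever $v_h\in\V_h$ and $v_h\to v$ in $L^2(D)$. For interpolants of test functions this is the convergence of Riemann sums, and the general case follows by density from \eqref{norms}.

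Every element of $\NN_n$ is piecewise affine with at most $n$ knots. Conversely, $\NN_n$ contains every continuous piecewise affine function with at most $n-1$ knots. For fixed $h$, both $\LL$ and $\KK$ are continuous on $L^1(\Omega;\V_h)$. When we bound their infima we may therefore use functions with jumps, provided that each jump is counted as two knots.

On an affine piece the two residuals are quadratic polynomials in $\om$, with leading coefficients $\dot L_hv'$ and $J_hv'$. Any quadratic polynomial $r$ on an interval $I$, with values in a normed space, satisfies
\begin{equation}\label{poly}
\max_I\|r\|+|I|\max_I\|r'\|\lesssim\frac1{|I|}\int_I\|r\|\dom .
\end{equation}

\subsection{Corner singularities}

We use two classical facts about a bounded Lipschitz polygon \cite[Chapter 2]{Gr}.
\begin{itemize}
\item[(G1)] If $v\in H^1_0$ and $\Delta v\in L^2$, then $v$ is the sum of a function in $H^2\cap H^1_0$ and, for each vertex of angle $\Theta>\pi$, a multiple of $r^{\pi/\Theta}\sin(\pi\theta/\Theta)$ cut off near that vertex. Here $(r,\theta)$ are local polar coordinates.
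\item[(G2)] If $w\in H^2\cap H^1_0$, then $\|\nabla^2w\|=\|\Delta w\|$.
\end{itemize}
Let $D_\rho$ be the part of $D$ within distance $\rho\le1/2$ of a vertex. No nonzero affine function vanishes on both adjacent edges. By compactness and scaling, every $H^2$ function vanishing on these edges satisfies
\begin{equation}\label{corner}
\rho^{-2}\|w\|_{L^2(D_\rho)}+\rho^{-1}\|\nabla w\|_{L^2(D_\rho)}\lesssim\|\nabla^2w\|_{L^2(D_\rho)} .
\end{equation}
In particular, elements of $W$ can be cut off near the vertices with a small error in $H^2$. A partition of unity, odd reflection and mollification then show that $C^\infty(\overline D)\cap W$ is dense in $W$.

Put $\vartheta=\arccos\om$. The linear map $x\mapsto x_1+e^{i\vartheta}x_2$ turns $L_\om$ into a multiple of the Laplacian, and it turns the angle at the origin into $\pi+\vartheta$. The singular exponent and the singular function are therefore
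\[
\lambda(\om)=\frac{\pi}{\pi+\arccos\om},\qquad S_\om(x)=\im\,(x_1+e^{i\vartheta}x_2)^{\lambda(\om)},
\]
with the argument taken in $[0,\pi+\vartheta]$. We have $\lambda'\simeq1$, $\lambda(-1/2)=3/5$ and $\lambda(1/2)=3/4$. Let $s_\om=\chi S_\om$, where $\chi$ is smooth, is supported in the unit disc, and equals one for $|x|\le1/2$.

By (G1), the map $(c,w)\mapsto L_\om(cs_\om+w)$ is an isomorphism from $\R\times W$ onto $L^2(D)$. It is analytic in $\om$, because $L_\om s_\om$ vanishes near the origin. Its inverse is therefore analytic as well, and we can write
\begin{equation}\label{dec}
L_\om^{-1}g=(g,z_\om)\,s_\om+w_\om(g),\qquad\|w_\om(g)\|_{H^2}\lesssim\|g\| .
\end{equation}
Here $z_\om\in L^2(D)\setminus\{0\}$ is the dual singular function. It is analytic in $\om$, and its orthogonal complement is $L_\om W$. Differentiating the relation $(z_\om,L_\om w)=0$ gives
\begin{equation}\label{zprime}
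(z_\om',L_\om w)=-(z_\om,\dot Lw)\qquad\text{for all }w\in W.
\end{equation}

\begin{lemma}\label{lem:z}
For every $\om\in\Omega$ we have $z_\om\notin H^1_0(D)$, and $z_\om$, $z_\om'$ are linearly independent.
\end{lemma}
\begin{proof}
If $z_\om\in H^1_0(D)$, then $B_\om[z_\om,w]=0$ for all test functions $w$, so $z_\om=0$, which is false. If $z_\om'\in\R z_\om$, then \eqref{zprime} gives $(z_\om,\dot Lw)=(z_\om,\Delta w)=0$ for all $w\in W$. Hence $\partial_1\partial_2z_\om=\Delta z_\om=0$ in $D$. All third derivatives of $z_\om$ then vanish, so it is a polynomial. Green's formula yields $\int_{\partial D}z_\om\partial_\nu w=0$ for all $w\in W$. Thus $z_\om\in H^1_0(D)$, which we have excluded.
\end{proof}

We also need complex parameters. Writing $S_\om$ as the difference of the powers of $x_1+e^{\pm i\vartheta}x_2$ divided by $2i$, we extend $\lambda$, $S_\om$ and \eqref{dec} holomorphically, with uniform bounds, to a complex neighborhood $U$ of $\Omega$. We take $U$ so small that $|\om|\le2/3$ and $1/2\le\re\lambda\le4/5$ on $U$. Then $\re B_\om[v,\bar v]\ge|v|_1^2/3$, so $R_\om$ is holomorphic and uniformly quasi-optimal on $U$.

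\subsection{Estimates for the finite element operators}

Set $\psi_\om=\dot L_hR_\om s_\om$ and, for real $\om$, $\Lambda(\om)=h^{\lambda(\om)-1}$.

\begin{lemma}\label{lem:disc}
\begin{itemize}
\item[(i)] For $\om\in U$ and $w\in W$, we have $\|\dot L_hR_\om w\|\lesssim\|w\|_{H^2}$, and $\dot L_hR_\om w\rightharpoonup\dot Lw$ in $L^2(D)$ as $h\to0$.
\item[(ii)] For $\om\in U$, we have $|s_\om-R_\om s_\om|_1\lesssim h^{\re\lambda(\om)}$ and $\|\psi_\om\|\lesssim h^{\re\lambda(\om)-1}$.
\item[(iii)] For small $h$ and all $\om\in\Omega$, we have $\|\psi_\om\|\gtrsim\Lambda(\om)$.
\item[(iv)] For $\om\in\Omega$ and $p\in\V_h$, we have $\|G_\om p-(p,\psi_\om)z_\om\|\lesssim\|p\|$.
\end{itemize}
\end{lemma}
\begin{proof}
For $\phi\in\V_h$,
\[
(\dot L_hR_\om w,\phi)=(\dot Lw,\phi)+\dot B[R_\om w-w,\phi]=(\dot Lw,\phi)+O(h\|w\|_{H^2}|\phi|_1).
\]
The inverse inequality gives the bound in (i). Taking for $\phi$ the interpolant of a test function gives the weak limit.

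For (ii), split $s_\om$ into $\chi(\cdot/h)s_\om$ and the remainder. The first part has $H^1$ norm $O(h^{\re\lambda})$. The second lies in $W$ and has $H^2$ norm $O(h^{\re\lambda-1})$. This gives the first estimate. For the second, apply the inverse inequality to the Ritz projection of the first part, and (i) to the remainder.

For (iii), let $\Sigma=D\cap\{|x|<1\}$. Direct differentiation shows that $\partial_1\partial_2S_\om\not\equiv0$. By compactness of $\Omega$, we can therefore choose $\Phi$ from a fixed finite subset of $C_c^\infty(\Sigma)$ so that $|\dot B[S_\om,\Phi]|\gtrsim1$. Let $h\le\rho\le1/2$ and $\phi=\II_h[\Phi(\cdot/\rho)]$. Then $\phi$ is supported in $\{|x|\le3\rho\}$, $\|\phi\|\lesssim\rho$, and $|\phi-\Phi(\cdot/\rho)|_1\lesssim h/\rho$. By (ii) and homogeneity,
\[
(\psi_\om,\phi)=\dot B[R_\om s_\om,\phi]=\rho^{\lambda(\om)}\big(\dot B[S_\om,\Phi]+O((h/\rho)^{1/2})\big).
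\]
It remains to take for $\rho$ a large fixed multiple of $h$.

Finally, for $g\in L^2(D)$, the decomposition \eqref{dec} gives
\[
(G_\om p,g)=B_\om[G_\om p,R_\om L_\om^{-1}g]=\dot B[p,R_\om L_\om^{-1}g]=(p,\psi_\om)(z_\om,g)+(p,\dot L_hR_\om w_\om(g)).
\]
Thus (iv) follows from (i).
\end{proof}

By \eqref{dec}, Lemma \ref{lem:disc}(ii) and duality,
\begin{equation}\label{fem}
|u(\om)-u_h(\om)|_1\lesssim h^{3/5},\qquad\|u(\om)-u_h(\om)\|\lesssim h^{6/5}.
\end{equation}

\begin{lemma}\label{lem:interp}
Let $I=[t,1/2]\subset\Omega$, and let $v$ be the piecewise affine interpolant of $u_h$ on a partition of $I$ into cells of length $\delta$. Then $\LL_I(v)\lesssim\delta^2\Lambda(t)$ and $\KK_I(v)\lesssim\delta^2$.
\end{lemma}
\begin{proof}
On a cell $[a,b]$ the two discrete residuals are $(\om-a)(\om-b)\dot L_hv'$ and $(\om-a)(\om-b)J_hv'$, and $v'$ is the mean of $u_h'$ over the cell. Since $|u_h'|_1\lesssim1$, the bound for $\KK_I$ follows.

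By \eqref{dec} and Lemma \ref{lem:disc}, the holomorphic function $\dot L_hu_h(\om)$ has norm $O(h^{\re\lambda(\om)-1})$ on $U$. Cauchy's estimate on discs of radius $c/|\log h|$ gives $\|\dot L_hu_h'(\om)\|\lesssim|\log h|\Lambda(\om)$ on $\Omega$. Hence $\LL_I(v)\lesssim\delta^2|\log h|\int_I\Lambda\dom\lesssim\delta^2\Lambda(t)$.
\end{proof}

\subsection{Analytic framework}

The first spurious solution is too regular. It is the minimizer of $\|L_\om w-f\|$ over $w\in W$. This minimizer and the minimal value are
\[
u^\sharp(\om)=L_\om^{-1}\Big(f-\frac{(f,z_\om)}{\|z_\om\|^2}z_\om\Big),\qquad d(\om)=\frac{|(f,z_\om)|}{\|z_\om\|}.
\]
The second is too singular. Let $J=L_0^{-1}\dot L$, acting on $H^1_0(D)$, and let
\begin{equation}\label{xi}
\xi(\om)=Ju'(\om)+\beta(\om)z_\om'+\tilde\beta(\om)z_\om
\end{equation}
be the element of least $L^2$ norm in the plane $Ju'(\om)+\spn\{z_\om',z_\om\}$. By Lemma \ref{lem:z}, the coefficients are unique and analytic in $\om$. We define
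\[
u^\flat(\om)=u(\om)-\om\beta(\om)z_\om .
\]
This is a very weak solution, in the sense that $(u^\flat(\om),L_\om w)=(f,w)$ for all $w\in W$.

\begin{proposition}\label{prop:wrong}
There are closed hyperplanes $H^\sharp,H^\flat\subset L^2(D)$, with $1\notin H^\sharp$, that have the following properties. If $f\notin H^\sharp$, then $u^\sharp(\om)\ne u(\om)$ for all but finitely many $\om$. If $f\notin H^\flat$, then $u^\flat(\om)\notin H^1_0(D)$ for all but finitely many $\om$.
\end{proposition}
\begin{proof}
Let $H^\sharp$ and $H^\flat$ be the kernels of the bounded linear functionals $f\mapsto(f,z_0)$ and $f\mapsto\beta(0)$. The two implications follow from analyticity and Lemma \ref{lem:z}.

For $f=1$, Hopf's lemma gives $u(0)\ge cS_0$ on the arc $D\cap\{|x|=1/2\}$ for some $c>0$. The maximum principle extends this inequality to the enclosed sector. By \eqref{corner}, $u(0)\notin W$, and so $1\notin H^\sharp$.

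It remains to show that the second functional is nonzero. Let $\zeta\ne0$ be the component of $z_0'$ orthogonal to $z_0$. Since $u'(0)=-JL_0^{-1}f$, we have $\beta(0)=(J^2L_0^{-1}f,\zeta)/\|\zeta\|^2$. Suppose that $Jv=0$. Then $v$ has the form $v_1(x_1)+v_2(x_2)$ on each of the rectangles $(-1,1)\times(0,1)$ and $(-1,0)\times(-1,1)$. It vanishes on two adjacent sides of each, so $v=0$. Thus $J$ is injective. Being self-adjoint for $B_0$, it has dense range. Hence $J^2L_0^{-1}L^2(D)$ is dense in $H^1_0(D)$ and cannot be orthogonal to $\zeta$.
\end{proof}

As in \cite{HKL}, we neglect the optimization error. To avoid questions of existence, we call a network a \emph{minimizer} if its loss exceeds the infimum by at most $n^{-3}$. We denote arbitrary minimizers of $\LL$, $\LL^M$ and $\KK$ over $\NN_n$ by $u_{h,n}$, $u_{h,n,M}$ and $u^P_{h,n}$, where $u_{h,n,M}$ is chosen measurably in the samples.

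\begin{assumption}\label{ass}
We consider a sequence with $h\to0$, $n\to\infty$ and $\log n/\log(1/h)\to\gamma\in[0,\infty)$.
\end{assumption}

The critical set of parameters is
\[
\Omega_\gamma=\{\om\in\Omega:\lambda(\om)<1-2\gamma\}.
\]
It has full measure for $\gamma\le1/8$ and is empty exactly when $\gamma\ge1/5$. Let $u^\sharp_\gamma$ and $u^\flat_\gamma$ be equal to $u^\sharp$ and $u^\flat$ on $\Omega_\gamma$, and to $u$ elsewhere. Finally, set $d_\gamma=\int_{\Omega_\gamma}d\dom$.

\section{Convergence analysis for the original loss}\label{sec:orig}

For $v:\Omega\to\V_h$ we write $g(\om)=L_{\om,h}v(\om)$. Then $v(\om)=R_\om L_\om^{-1}g(\om)$, so $(g(\om),z_\om)$ is the coefficient of the singular component of $v(\om)$. By \eqref{norms}, $\int_\Omega\|g\|\dom\le2\LL(v)+2\|f\|$. We first show that a narrow network with bounded loss must give up this component.

\subsection{Disappearance of the singular component}

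Let $X$ be the space of functions in $H^1(\Sigma)$ that vanish on the two straight edges of the unit sector $\Sigma$, with the norm $\|\nabla\cdot\|_{L^2(\Sigma)}$. For $h\le\rho\le1/2$, let $\DD_\rho v=v(\rho\,\cdot)|_\Sigma$, so that $\|\DD_\rho v\|_X\le|v|_1$. Define $Y(\om)=\rho^{-\lambda(\om)}\DD_\rho R_\om s_\om$. Lemma \ref{lem:disc}(ii) gives
\begin{equation}\label{Y}
\|Y(\om)-S_\om\|_X\lesssim(h/\rho)^{1/2}\qquad(\om\in U).
\end{equation}
For $w\in W$, inequality \eqref{corner} and the estimate $|w-R_\om w|_1\lesssim h\|w\|_{H^2}$ give $\|\DD_\rho R_\om w\|_X\lesssim\rho\|w\|_{H^2}$. Hence, by \eqref{dec},
\begin{equation}\label{blow}
\big\|\DD_\rho v(\om)-\rho^{\lambda(\om)}(g(\om),z_\om)Y(\om)\big\|_X\lesssim\rho\|g(\om)\|\qquad(\om\in\Omega).
\end{equation}

\begin{lemma}\label{lem:affine}
Let $h$ be small, and let $v$ be affine on an interval $I\subset\Omega$. Then
\[
\Lambda(\om)\,|(g(\om),z_\om)|\lesssim|I|^{-2}\max_I\|g\|\qquad\text{for all }\om\in I.
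\]
\end{lemma}
\begin{proof}
Fix $x\in\Sigma$. Since $\lambda'\ne0$ and $S_\om(x)>0$, the function $t\mapsto t^{-\lambda(\om)}\partial_\om^kS_\om(tx)$ is a polynomial in $\log t$ of exact degree $k$. Thus $S_\om$, $S_\om'$ and $S_\om''$ are linearly independent in $X$, uniformly on $\Omega$ by compactness.

Choose $\om_0=\om,\om_1,\om_2\in I$ in arithmetic progression with step $\pm|I|/4$. By \eqref{Y} and Cauchy's estimates, the divided differences $Y[\om_2]$, $Y[\om_2,\om_1]$ and $Y[\om_2,\om_1,\om_0]$ differ from $S_\om$, $S_\om'$ and $S_\om''/2$ by $O(|I|+(h/\rho)^{1/2})$. Take for $\rho$ a large fixed multiple of $h$. By passing to a subinterval, we may assume that $|I|$ is below a small fixed constant. The three divided differences are then uniformly independent, and Newton's interpolation formula gives
\[
\dist_X\big(Y(\om_0),\spn\{Y(\om_1),Y(\om_2)\}\big)\gtrsim|I|^2.
\]
Inserting \eqref{blow} into the identity $v(\om_0)-2v(\om_1)+v(\om_2)=0$, we obtain $\rho^{\lambda(\om)}|(g(\om),z_\om)|\,|I|^2\lesssim\rho\max_I\|g\|$.
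\end{proof}

The next lemma uses only the dimension of the space of outputs.

\begin{lemma}\label{lem:rank}
Suppose that $\LL(v_h)$ is bounded and that $v_h$ takes values in a subspace of $\V_h$ of dimension $o(|\log h|)$. Then $(g_h(\om),z_\om)\to0$ in measure on $\Omega$.
\end{lemma}
\begin{proof}
Let the dimension be $N-1$, fix $\varepsilon\in(0,1)$, and put
\[
E=\{\om:\ |(g_h(\om),z_\om)|\ge\varepsilon,\ \|g_h(\om)\|\le1/\varepsilon\}.
\]
The set where $\|g_h\|>1/\varepsilon$ has measure $O(\varepsilon)$, so it suffices to prove that $|E|<\varepsilon$ for small $h$.

If $|E|\ge\varepsilon$, then $E$ contains points $\om_1<\dots<\om_N$ with gaps at least $\varepsilon/(2N)$. Write $\lambda_i=\lambda(\om_i)$ and take $\rho=h^{2/3}$. By \eqref{Y}, \eqref{blow} and $\lambda_i\le3/4$, a multiple of $\DD_\rho v_h(\om_i)$ lies within $O(\varepsilon^{-2}h^{1/6})$ of $S_{\om_i}$. These $N$ vectors are linearly dependent. Hence some $S_{\om_j}$ lies within $O(N\varepsilon^{-2}h^{1/6})$ of the span of the other $S_{\om_i}$.

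Now take traces on the segment $\{0\}\times(0,1)$, where $S_{\om_i}(0,t)=\sin(\pi\lambda_i)t^{\lambda_i}$. By the classical formula of M\"untz \cite[Chapter 11]{DL}, the distance in $L^2(0,1)$ from $t^{\lambda_j}$ to the span of the other powers is
\[
\frac1{\sqrt{2\lambda_j+1}}\prod_{i\ne j}\frac{|\lambda_i-\lambda_j|}{\lambda_i+\lambda_j+1}\gtrsim\Big(\frac{c\varepsilon}{N}\Big)^{N-1}(j-1)!\,(N-j)!\ge(c_1\varepsilon)^N .
\]
Thus $(c_1\varepsilon)^N\lesssim N\varepsilon^{-2}h^{1/6}$. This fails for small $h$, because $N=o(|\log h|)$.
\end{proof}

\subsection{Convergence of approximate solutions}

\begin{lemma}\label{lem:select}
Let $E\subset\Omega$ be measurable. Suppose that $(g_h(\om),z_\om)\to0$ in measure on $E$ and that $\limsup\LL(v_h)\le\int_Ed\dom$. Then $\LL(v_h)\to\int_Ed\dom$, and $v_h\to u^\sharp1_E+u1_{\Omega\setminus E}$ in $L^1(\Omega;H^1_0(D))$.
\end{lemma}
\begin{proof}
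It suffices to prove the claim along a subsequence of any given subsequence. We may therefore assume that $(g_h,z_\om)\to0$ almost everywhere on $E$. There,
\[
e_h(\om):=\|g_h(\om)-f\|_*\ge\frac{|(g_h(\om)-f,\Pi_hz_\om)|}{\|\Pi_hz_\om\|_h}\longrightarrow d(\om).
\]
By dominated convergence, the negative part of $e_h-d1_E$ tends to zero in $L^1(\Omega)$. The assumption on the loss then gives $e_h\to d1_E$ in $L^1(\Omega)$, and almost everywhere along a further subsequence.

Fix a point at which both convergences hold. If $\om\notin E$, then $v_h(\om)\to u(\om)$ by \eqref{norms} and \eqref{fem}. If $\om\in E$, then $g_h(\om)$ is bounded in $L^2(D)$. Any weak limit point $g$ satisfies $(g,z_\om)=0$ and
\[
(g-f,\phi)=\lim(g_h(\om)-f,\Pi_h\phi)\le d(\om)\|\phi\|\qquad\text{for all }\phi\in L^2(D).
\]
Hence $g$ is the orthogonal projection of $f$ onto $z_\om^\perp$. Since $L_\om^{-1}:L^2\to H^1_0$ is compact, $v_h(\om)=R_\om L_\om^{-1}g_h(\om)\to u^\sharp(\om)$ in $H^1_0(D)$. Finally, $|v_h|_1\lesssim e_h+\|f\|$ is uniformly integrable, so the convergence holds in $L^1$.
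\end{proof}

\begin{proposition}\label{prop:pieces}
Let $v_h$ be piecewise affine, possibly with jumps, with $m\le h^{-\gamma+o(1)}$ pieces. If $\limsup\LL(v_h)\le d_\gamma$, then $\LL(v_h)\to d_\gamma$ and $v_h\to u^\sharp_\gamma$ in $L^1(\Omega;H^1_0(D))$.
\end{proposition}
\begin{proof}
The pieces shorter than $\varepsilon/m$ have total length at most $\varepsilon$. By Lemma \ref{lem:affine} and \eqref{poly}, the integral of $\Lambda\,|(g_h,z_\om)|$ over the other pieces is $O(m^2/\varepsilon^2)$. Since $\Lambda/m^2\to\infty$ uniformly on compact subsets of $\Omega_\gamma$, we conclude that $(g_h,z_\om)\to0$ in measure on $\Omega_\gamma$. Now apply Lemma \ref{lem:select}.
\end{proof}

\begin{theorem}[Population loss]\label{thm:pop}
Under Assumption \ref{ass}, we have $\LL(u_{h,n})\to d_\gamma$ and
\[
u_{h,n}\to u^\sharp_\gamma\quad\text{in }L^1(\Omega;H^1_0(D)).
\]
\end{theorem}
\begin{proof}
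By Proposition \ref{prop:pieces}, we only need to prove that $\limsup\inf_{\NN_n}\LL\le d_\gamma$.

Extend the mesh to the plane. For a quadratic polynomial $q$, the function $q-\II_hq$ is periodic. The translates of $\phi_k$ sum to one, so $B_\om[q-\II_hq,\phi_k]=0$. For $w\in C^\infty(\overline D)\cap W$, Taylor's formula therefore gives $|B_\om[w-\II_hw,\phi_k]|\lesssim h^3\|w\|_{C^3}$. Summing over the nodes,
\begin{equation}\label{cons}
\|L_{\om,h}\II_hw-L_\om w\|_*\lesssim h\|w\|_{C^3}.
\end{equation}

The map $u^\sharp:\Omega\to W$ is continuous. Given $\varepsilon>0$, we can thus choose a continuous piecewise affine map $w:\Omega\to C^\infty(\overline D)\cap W$, independent of $h$, with $\|L_\om w(\om)-f\|\le d(\om)+\varepsilon$. By \eqref{cons},
\begin{equation}\label{recov}
\limsup_{h\to0}\LL_I(\II_hw)\le\int_Id\dom+\varepsilon\qquad\text{for every interval }I\subset\Omega.
\end{equation}
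This suffices if $\gamma\le1/8$. Otherwise, choose $t\in\Omega$ with $\lambda(t)>1-2\gamma$. Use $\II_hw$ on $[-1/2,t]$, and use the interpolant of $u_h$ with $\lfloor n/2\rfloor$ cells on $[t,1/2]$. This competitor has fewer than $n$ knots for large $n$. By Lemma \ref{lem:interp}, its loss on $[t,1/2]$ is $O(n^{-2}\Lambda(t))=o(1)$. It remains to let $\varepsilon\to0$ and to let $t$ decrease to its infimum.
\end{proof}

In particular, refinement and widening do not commute. The case $\gamma=0$ and a diagonal argument give
\begin{equation}\label{iter}
\lim_{n\to\infty}\limsup_{h\to0}\|u_{h,n}-u^\sharp\|_{L^1(\Omega;H^1_0(D))}=0.
\end{equation}
In the opposite order the limit is $u$, by Lemma \ref{lem:interp}, \eqref{norms} and \eqref{fem}.

\subsection{Finitely many samples and deep networks}

\begin{theorem}[Empirical loss]\label{thm:emp}
Suppose that Assumption \ref{ass} holds and that $M/n\to\infty$. Then
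\[
\EE\int_\Omega\min\{1,|u_{h,n,M}-u^\sharp_\gamma|_1\}\dom\to0.
\]
\end{theorem}
\begin{proof}
Let $m=\lceil n\min\{(M/n)^{1/2},|\log h|\}\rceil$. Then $n/m\to0$, $m/M\to0$ and $m=h^{-\gamma+o(1)}$. Divide $\Omega$ into $m$ equal cells, and let $\mu$ be the empirical measure. For a cell $I=[a,b]$, put
\[
\Delta_I(t)=\mu([a,t])-(t-a),\qquad\tau_I=m|\Delta_I(b)|+m^2\int_I|\Delta_I(t)|\,\mathrm dt.
\]
The variance of $\Delta_I(t)$ is at most $1/(mM)$, so $\EE\tau_I\le2\tau^2$, where $\tau=(m/M)^{1/4}$. Call $I$ good if $\tau_I\le\tau$ and $v=u_{h,n,M}$ is affine on $I$. The union $Z$ of the other cells satisfies $\EE|Z|\le2\tau+n/m\to0$.

Let $e=\|g-f\|_*$. On a good cell, integration by parts and \eqref{poly} give $|\int_Ie\,\mathrm d\mu-\int_Ie\dom|\le C\tau\int_Ie\dom$. Hence $\tilde v=v1_{\Omega\setminus Z}$ satisfies, almost surely,
\[
\LL(\tilde v)\le(1-C\tau)^{-1}\LL^M(v)+\|f\|\,|Z| .
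\]
Since $\EE\LL^M(v)\le\inf_{\NN_n}\LL+n^{-3}$, Theorem \ref{thm:pop} gives $\limsup\EE\LL(\tilde v)\le d_\gamma$.

On the other hand, Proposition \ref{prop:pieces} shows that the infimum of $\LL$ over all functions with $m$ affine pieces is at least $d_\gamma-o(1)$. Therefore $\LL(\tilde v)\to d_\gamma$ in probability. Applying that proposition along almost surely convergent subsequences, we find that $\|\tilde v-u^\sharp_\gamma\|_{L^1(\Omega;H^1_0)}\to0$ in probability. The claim follows because $\EE|Z|\to0$.
\end{proof}

Depth lowers the threshold but does not remove it.

\begin{theorem}[Deep networks]\label{thm:deep}
Consider fully connected ReLU networks with two or more hidden layers, where the depth may depend on $h$. Suppose that the last hidden layer has $n$ neurons and that every other hidden layer has at least $1/h$. Let $v_h$ be minimizers of $\LL$ over these classes, and let $h\to0$.
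\begin{itemize}
\item[(i)] If $n\to\infty$ and $n=o(\log\kappa)$, then $v_h\to u^\sharp$ in $L^1(\Omega;H^1_0(D))$.
\item[(ii)] If $n\ge2\log_2(1/h)$, then $v_h\to u$ in $L^1(\Omega;H^1_0(D))$.
\end{itemize}
\end{theorem}
\begin{proof}
A ReLU layer can copy nonnegative values, so the class contains $\NN_{\min\{n,1/h\}}$. In case (i), estimate \eqref{recov} therefore gives $\limsup\LL(v_h)\le\int_\Omega d\dom$. The outputs lie in a subspace of dimension at most $n+1$, so Lemmas \ref{lem:rank} and \ref{lem:select} apply with $E=\Omega$.

For (ii), truncate the series in \eqref{alg} at degree $n$, and let $v$ be the piecewise affine interpolant of this polynomial on $1/h$ equal cells. Then $|v-u_h|_1\lesssim2^{-n}+h^2\lesssim h^2$, and the inverse inequality gives $\LL(v)\lesssim h$. The function $v$ belongs to the class, since the last hidden layer can compute the interpolants of the positive functions $1+\om^k$, $1\le k\le n$. Hence $\LL(v_h)\to0$, and \eqref{norms} and \eqref{fem} complete the proof.
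\end{proof}

\section{Convergence analysis for the preconditioned loss}\label{sec:prec}

The mechanism for $\KK$ is different. By Lemma \ref{lem:disc}, a perturbation close to a multiple of $z_\om$ can have a very small residual. The leading part of the loss comes from the coefficient $J_hv'$ of the quadratic residual, and a minimizer uses such perturbations to make this coefficient small. This leads to the minimization in \eqref{xi}. Throughout this section we write $r(\om)=T_\om v(\om)-u_h(0)$.

On $\V_h$ we have $J_h=R_0J$ and $G_\om=R_\om L_\om^{-1}\dot L$. Since $u_h'=-G_\om u_h$, it follows that
\begin{equation}\label{Jconv}
J_hu_h'(\om)\to Ju'(\om)\quad\text{in }H^1_0(D).
\end{equation}
The convergence is uniform on $\Omega$, because $|u_h''|_1\lesssim1$.

\subsection{Lower and upper bounds for the leading coefficient}

\begin{lemma}\label{lem:point}
Fix $\om\in\Omega$. Let $v_h:\Omega\to\V_h$ be differentiable at $\om$, with $r_h(\om)\to0$ and $r_h'(\om)\to0$ in $L^2(D)$. Then
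\[
\liminf_{h\to0}\|J_hv_h'(\om)\|_h\ge\|\xi(\om)\| .
\]
If $\|J_hv_h'(\om)\|_h\to\|\xi(\om)\|$, then $v_h(\om)\to u^\flat(\om)$ in $L^2(D)$.
\end{lemma}
\begin{proof}
Let $\eta_h=J_h(v_h-u_h)$, so that $T_\om\eta_h=J_hr_h$. We differentiate this identity and use \eqref{alg}. At the point $\om$ we obtain
\[
\eta_h=G_\om r_h,\qquad\eta_h'=G_\om(r_h'-\eta_h),\qquad v_h-u_h=r_h-\om\eta_h.
\]
By Lemma \ref{lem:disc}(iv), $\eta_h=c_hz_\om+o(1)$ in $L^2(D)$, where $c_h=(r_h,\psi_\om)$.

Consider a subsequence along which $J_hv_h'$ converges weakly in $L^2(D)$. By \eqref{Jconv}, $\eta_h'$ then has a weak limit $y$. For $w\in W$, Lemma \ref{lem:disc}(i) and \eqref{zprime} give
\[
(\eta_h',L_\om w)=B_\om[\eta_h',R_\om w]=(r_h'-\eta_h,\dot L_hR_\om w)=c_h\big((z_\om',L_\om w)+o(1)\big)+o(1).
\]
By Lemma \ref{lem:z}, there is $w$ with $(z_\om',L_\om w)\ne0$. Hence $c_h$ converges to a finite limit $c$. For general $w$ the same identity shows that $y-cz_\om'$ is orthogonal to $L_\om W$, so $y=cz_\om'+\tilde cz_\om$ for some $\tilde c$.

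The weak limit of $J_hv_h'$ is therefore $Ju'+cz_\om'+\tilde cz_\om$. Its norm is at least $\|\xi(\om)\|$, with equality only if $c=\beta(\om)$. Since $\|\cdot\|_h\ge\|\cdot\|$ and $v_h-u_h\to-\om cz_\om$, both claims follow by weak compactness and lower semicontinuity.
\end{proof}

We next show that this value can be approached on $\Omega_\gamma$. We use the classical fact that $t^2-\delta^2/16$ is the monic quadratic of least $L^1$ norm on $[-\delta/2,\delta/2]$. Indeed, its norm is $\delta^3/16$, and its sign is orthogonal to all affine functions.

\begin{lemma}\label{lem:recov}
Let Assumption \ref{ass} hold, let $I=[a,b]\subset\Omega_\gamma$ be fixed, and let $k\to\infty$ with $k\le n$. There are continuous functions $v:I\to\V_h$, affine on each of $k$ equal cells, such that
\[
\KK_I(v)\le\frac{|I|^3}{16k^2}\big(\|\xi(a)\|+C|I|+o(1)\big),
\]
where $C$ does not depend on $I$.
\end{lemma}
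\begin{proof}
Put $c(\om)=\beta(a)+\tilde\beta(a)(\om-a)$. By \eqref{xi}, the derivative of $Ju(\om)+c(\om)z_\om$ equals $\xi(a)+O(|I|)$ on $I$. Fix $q\in H^1_0(D)$ with $\|q-\xi(a)\|\le|I|$, and let $q_h=R_0q$. At the nodes $\om_j=a+j\delta$, where $\delta=|I|/k$, we prescribe the residuals and values
\[
r_j=c(\om_j)\frac{\psi_{\om_j}}{\|\psi_{\om_j}\|^2}+\frac3{16}\delta^2q_h,\qquad v(\om_j)=u_h(\om_j)+T_{\om_j}^{-1}r_j .
\]
By Lemma \ref{lem:disc}(iii), the first term of $r_j$ has norm $O(1/\Lambda(b))$. This is $o(n^{-2})$ because $b\in\Omega_\gamma$, and hence it is $o(\delta^2)$. From \eqref{alg}, Lemma \ref{lem:disc}(iv) and $|G_\om q_h|_1\le2|q|_1$ we obtain
\[
J_hv(\om_j)=J_hu_h(\om_j)+c(\om_j)z_{\om_j}+O(\delta^2)\quad\text{in }L^2(D),
\]
with a constant depending on $q$. Taking difference quotients and using \eqref{Jconv}, we find that $\|J_hv'-q_h\|_h\le C|I|+o(1)$, uniformly over the cells.

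On $[\om_j,\om_{j+1}]$, the residual is the affine interpolant of $r_j$ and $r_{j+1}$ plus $(\om-\om_j)(\om-\om_{j+1})J_hv'$. If $t$ denotes the signed distance from the midpoint of the cell, then
\[
\big\|r(\om)-(t^2-\delta^2/16)\,q_h\big\|_h\le\delta^2\big(C|I|+o(1)\big).
\]
We integrate over the $k$ cells and use $\|q_h\|_h\to\|q\|$.
\end{proof}

\subsection{Convergence of approximate solutions}

The proof below combines a local exchange of knots with the H\"older argument familiar from free-knot approximation \cite{BH}.

\begin{theorem}[Preconditioned loss]\label{thm:prec}
Under Assumption \ref{ass}, we have $\KK(u^P_{h,n})\lesssim n^{-2}$ and
\[
\|u^P_{h,n}(\om)-u^\flat_\gamma(\om)\|\to0\quad\text{in measure on }\Omega.
\]
\end{theorem}
\begin{proof}
Write $v=u^P_{h,n}$. The bound for the loss follows from Lemma \ref{lem:interp}. By \eqref{alg} and Lemma \ref{lem:disc},
\begin{equation}\label{Tinv}
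\|v(\om)-u_h(\om)\|\lesssim\Lambda(\om)\|r(\om)\| .
\end{equation}
On compact subsets of $\{\lambda>1-2\gamma\}$ we have $n^{-2}\Lambda\to0$ uniformly. This proves the claim outside $\Omega_\gamma$.

Now fix $I=[a,b]\subset\Omega_\gamma$, and let $m\le n+1$ be the number of affine pieces of $v$ on $I$. On a piece of length $\delta$, integrate $r$ against the sign of $t^2-\delta^2/16$. This shows that the piece contributes at least $\delta^3\|J_hv'\|_h/16$ to the loss. By H\"older's inequality,
\begin{equation}\label{holder}
\Big(\int_I\|J_hv'\|_h^{1/3}\dom\Big)^3\le16m^2\,\KK_I(v).
\end{equation}
Along a subsequence on which $m$ is bounded, the right-hand side tends to zero. Along a subsequence on which $m\to\infty$, replace $v$ on $I$ by the function of Lemma \ref{lem:recov} with $k=m-5$. Counting the two jumps twice, the new function has at most $n-(m-1)+(k-1)+4=n-1$ knots. Since $v$ is a minimizer,
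\[
\KK_I(v)\le\frac{|I|^3}{16(m-5)^2}\big(\|\xi(a)\|+C|I|+o(1)\big)+n^{-3}.
\]
In both cases \eqref{holder} yields $\limsup\int_I\|J_hv'\|_h^{1/3}\dom\le|I|(\|\xi(a)\|+C|I|)^{1/3}$. We apply this to the intervals of a partition of $I$, and then refine the partition. The result is
\begin{equation}\label{limsup}
\limsup\int_I\|J_hv'\|_h^{1/3}\dom\le\int_I\|\xi\|^{1/3}\dom .
\end{equation}

Next, $r$ and $r'$ tend to zero in measure. For $r$ this follows from the bound on the loss. For $r'$, the pieces shorter than $\varepsilon/n$ have total length at most $2\varepsilon$, and by \eqref{poly} the integral of $\|r'\|$ over the other pieces is $O(1/(\varepsilon n))$.

Any subsequence thus has a further subsequence on which $r,r'\to0$ almost everywhere. Lemma \ref{lem:point} gives $\liminf\|J_hv'\|_h\ge\|\xi\|$ almost everywhere. Together with \eqref{limsup}, this implies $\|J_hv'\|_h^{1/3}\to\|\xi\|^{1/3}$ in $L^1(I)$, and hence almost everywhere on $I$ along one more subsequence. The second part of Lemma \ref{lem:point} now gives $v\to u^\flat$ almost everywhere on $I$. Since $I$ and the first subsequence were arbitrary, the proof is complete.
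\end{proof}

\begin{remark}
The eigenvalues of $P^{-1}A(\om)$ lie in $[1/2,3/2]$. For fixed $\om\ne0$, however, \eqref{alg} and Lemma \ref{lem:disc} show that its smallest singular value has order $h^{1-\lambda(\om)}$. This is an instance of the effect studied in \cite{MP,GMP}. Theorem \ref{thm:prec} shows that the minimizers actually use the unstable direction, and it determines by how much.
\end{remark}

\section{Error estimates for approximate solutions}\label{sec:err}

\subsection{The optimal power of the condition number}

We can now state the main estimate of the paper.

\begin{theorem}\label{thm:main}
Consider problem \eqref{pde} in the setting of Section \ref{sec:frame}. Let $v_{h,n}$ denote either $u_{h,n}$ or $u^P_{h,n}$.
\begin{itemize}
\item[(i)] For every $f\in L^2(D)$ and all $h$ and $n$,
\[
\|u-v_{h,n}\|_{L^1(\Omega;L^2(D))}\lesssim h^{6/5}+\frac{\kappa^{1/5}}{n^2}.
\]
\item[(ii)] Let $f\notin H^\sharp$ in the first case and $f\notin H^\flat$ in the second. If Assumption \ref{ass} holds with $\gamma<1/5$, then
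\[
\liminf\|u-v_{h,n}\|_{L^1(\Omega;L^2(D))}>0.
\]
Consequently, an error bound $\varepsilon(h)+C\kappa^\theta n^{-s}$ with $s>0$ and $\varepsilon(h)\to0$ can hold for all $h$ and $n$ only if $\theta\ge s/10$. In particular, the exponent $1/5$ in (i) is optimal.
\end{itemize}
\end{theorem}
\begin{proof}
Lemma \ref{lem:interp} with $t=-1/2$ and $\delta=1/n$ gives $\LL(u_{h,n})\lesssim h^{-2/5}n^{-2}$ and $\KK(u^P_{h,n})\lesssim n^{-2}$. Since $\Lambda\le h^{-2/5}\simeq\kappa^{1/5}$, part (i) follows from \eqref{norms}, \eqref{Tinv} and \eqref{fem}.

By Theorems \ref{thm:pop} and \ref{thm:prec} and Fatou's lemma, the lower limit in (ii) is at least $\int_{\Omega_\gamma}\|u-u^\sharp\|\dom$ or $\int_{\Omega_\gamma}\|u-u^\flat\|\dom$, respectively. These integrals are positive by Proposition \ref{prop:wrong}. Finally, if $\theta<s/10$, choose $\gamma$ with $\max\{0,2\theta/s\}<\gamma<1/5$ and take $n=\lceil h^{-\gamma}\rceil$. The proposed bound then tends to zero, while the error does not.
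\end{proof}

By Theorem \ref{thm:emp}, the lower bound also holds for the expected error of $u_{h,n,M}$ when $f\notin H^\sharp$ and $M/n\to\infty$.

\begin{remark}
Let $f=1$ and fix a large width $n$. The error of $u_{h,n}$ is $O(n^{-6/5})$ at $h=1/n$, but by \eqref{iter} it is close to the norm of $u-u^\sharp$ for very small $h$. Thus refinement increases the error even without optimization or sampling errors. A rising error curve was observed in \cite{HKL}, but for a one-dimensional problem, which the corner effect does not explain.
\end{remark}

\begin{remark}\label{rem:cure}
The failure is caused by the loss. The quantity $|P^{-1/2}(A(\om)\alpha-F)|$ lies between $\frac12|v-u_h|_1$ and $\frac32|v-u_h|_1$. Its integral is a variationally correct loss for the discrete problem, in the sense of \cite{BDO,BDDO}. Its minimizers over the same class $\NN_n$ have error $O(h^{6/5}+n^{-2})$.
\end{remark}

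\subsection{General polygons}

For the original loss, a qualitative lower bound holds far beyond the model problem. It requires no assumption on the optimizer other than a bounded loss, a condition that even the zero network meets.

In this subsection $D$ is any bounded Lipschitz polygon, possibly with holes. The spaces $\V_h$ consist of Lagrange elements of a fixed degree on a sequence of shape-regular, quasi-uniform meshes. The parameter ranges over a probability space $(\Omega,\PP)$, and $f\in L^1(\Omega;L^2(D))$. The matrices $\aaa(\om)$ are symmetric, constant in $x$ and measurable in $\om$, with eigenvalues in a fixed compact subset of $(0,\infty)$. We define $W$, $L_\om$, $g_h$ and $\LL$ as before.

\begin{theorem}\label{thm:general}
Suppose that the law of $\aaa/\operatorname{tr}\aaa$ has no atoms and that $p=\PP(u(\om)\notin H^2(D))>0$. For every $C_0$ there is $c>0$ with the following property. For every $n$, if $\LL(v_h)\le C_0$ and each $v_h$ takes values in a subspace of $\V_h$ of dimension at most $n$, then
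\[
\liminf_{h\to0}\|u-v_h\|_{L^1(\Omega;L^2(D))}\ge c.
\]
\end{theorem}
\begin{proof}
On quasi-uniform meshes, $h^{-1}|A\alpha-F|\simeq\|g_h-\Pi_hf\|$. We can therefore choose $R$, independent of $h$ and $n$, with $\PP(\|g_h\|>R)\le p/4$. By (G2) and a linear change of variables, $\|w\|_{H^2}\le C\|L_\om w\|$ for $w\in W$. The set $\mathcal C=\{w\in W:\|w\|_{H^2}\le CR\}$ is closed in $L^2(D)$. Hence there is $t>0$ with $\PP(\dist(u,\mathcal C)\ge2t)\ge p/2$, where the distance is taken in $L^2(D)$. Define
\[
E_h=\{\om:\ \|g_h(\om)\|\le R,\ \dist(v_h(\om),\mathcal C)\ge t\}.
\]
Then $\|u-v_h\|\ge t$ with probability at least $p/4-\PP(E_h)$. The theorem follows with $c=pt/4$ once we show that $\PP(E_h)\to0$.

For almost every tuple $(\om_0,\dots,\om_n)$, the matrices $\aaa(\om_i)$ are pairwise non-proportional. Suppose that such a tuple lies in $E_h^{n+1}$ for infinitely many $h$. Along a subsequence, $g_h(\om_i)\rightharpoonup g_i$ with $\|g_i\|\le R$, and $v_h(\om_i)\to v_i=L_{\om_i}^{-1}g_i$. No $v_i$ lies in $\mathcal C$, so no $v_i$ lies in $H^2(D)$. Moreover, the $v_i$ are linearly dependent.

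By (G1), there is then a reentrant vertex near which a nontrivial combination
\[
\sum_ic_i\im\,(x_1+\tau_ix_2)^{\lambda_i}
\]
belongs to $H^2$. Here the coordinates are centered at the vertex, one edge lies on the positive $x_1$-axis, and the sector contains the upper half-plane. The exponents lie in $(1/2,1)$. The number $\tau_i$ is the root with positive imaginary part of $a_{11}+2a_{12}\tau+a_{22}\tau^2$, where $(a_{jk})$ represents $\aaa(\om_i)$ in these coordinates. In particular, the $\tau_i$ are distinct.

All terms are homogeneous of degree less than one, so \eqref{corner} forces the combination to vanish on the whole infinite sector. On the line $x_2=1$ this reads
\[
\sum_ic_i\big((x_1+\tau_i)^{\lambda_i}-(x_1+\bar\tau_i)^{\lambda_i}\big)=0 .
\]
Analytic continuation in $x_1$ around the branch point $-\tau_i$ gives $c_i=0$ for every $i$, a contradiction. Thus the indicator of $E_h^{n+1}$ tends to zero almost everywhere, and $\PP(E_h)^{n+1}\to0$.
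\end{proof}

The constant $c$ does not depend on $n$. Hence no architecture with an affine output layer and a last hidden layer of fixed width, however large, keeps the error below $c$ with bounded loss as the mesh is refined.

\section{Conclusion}

For a family of constant diffusion matrices on an L-shaped domain, we determined the limits of perfectly trained two-layer FEONets when the width grows like a power of $1/h$. Below a threshold set by the corner exponent, the original loss removes the singularity of the solution. The loss preconditioned by the mean stiffness matrix instead adds a stronger singularity, while its value tends to zero. For both losses the optimal factor in front of $n^{-2}$ is $\kappa^{1/5}$. The symmetric scaling in Remark \ref{rem:cure} removes this factor.

The results are asymptotic, and we have not estimated the mesh size at which the spurious limits become visible in computations. For the preconditioned loss we treated only two-layer population minimizers and the preconditioner $A(0)$. The corresponding questions for sampled losses, for sparse approximate inverses and for edge singularities in three dimensions are not settled here.

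\end{document}
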